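# Sample Margin Analysis of Prototype Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer, Gilad-Bachrach, Navot and Tishby distinguished two margins for prototype classifiers, the *hypothesis margin* and the *sample margin*, and proposed extending margin analysis to voting rules. We show that under voting, the choice of margin changes the power of the number of prototypes $k$ in the capacity. Consider two classes in the unit ball of a Hilbert space. For large $k$ and $\theta\le c/\sqrt{\log k}$, we construct $\Omega(k^{3/2}/\theta^2)$ points that are shattered with sample margin $\theta$ by a vote of about $k/2$ nearest prototypes. With hypothesis margin $\theta$ and bounded prototypes, the capacity is only $O(k\log k/\theta^4)$. The construction also applies to Parzen windows of unrestricted radius and to committees of $k$ perceptrons. For these two rules we prove that the exponent $3/2$ is optimal, provided the margin survives moving the voters by some $\eta>0$, which enters the bound polylogarithmically. Without voting, the sample margin capacity is $O(k\log^2k/\theta^2)$.

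## 1 Introduction

The confidence of a prototype classifier can be measured by moving the instance or by moving the prototypes. Crammer et al. [1] call the first quantity the sample margin and the second the hypothesis margin. They show that the sample margin is the larger one. For two classes in the unit ball, they prove a dimension free generalization bound for the nearest prototype rule with hypothesis margin $\theta$, with capacity term $O(k^2\log k/\theta^2)$. They then suggest replacing this rule by a vote of several neighbors, or by a Parzen window, with a suitably defined margin.

We ask how far the factor $k^2$ can be reduced for these rules. For the hypothesis margin and bounded prototypes, a theorem of Attias and Kontorovich [2] already gives $k\log k$, with or without a vote of neighbors. The sample margin is at least as interesting. It depends only on the decision boundary, and it is the radius of adversarial robustness, for which the hypothesis margin serves as a certificate [3]. Gottlieb et al. [4] compared the analogous two margins for convex polyhedra and showed that, under natural conditions, passing between them costs only a power of $\theta$. One might expect the same here. We show that under voting it costs a power of $k$.

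Two other lines of work are close. With no margin, the VC dimension of $k$ prototypes in $\mathbb R^n$, $n\ge4$, is $\Theta(nk\log k)$ whether or not voting is allowed (Anthony [5], improving on [6]). Memorization with no margin by threshold networks goes back to Baum [7]. On the robust side, Bubeck, Li and Nagaraj [8] conjectured that a two-layer network needs about one neuron per point to fit random data with a constant Lipschitz bound; see [9, 10] for proofs of versions of this law. Our $k$ threshold units store more than $k^{3/2}$ arbitrary labels with robustness radius of order $1/\sqrt{\log k}$. This does not contradict the law, which concerns random inputs and a global Lipschitz constant. We know of no earlier construction for these rules whose capacity exceeds $k$ by a power of $k$ at such a radius.

**Summary of the Results** Sections 2 and 3 define the rules and the margins. Section 4 states the bounds. The main ones are a lower bound with exponent $3/2$ and, for stable windows and committees, an upper bound with the same exponent. Section 5 gives the construction. The upper bounds are proved in the appendices.

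## 2 Problem Setting and the Voting Rules

Labels are $\pm1$. Instances lie in the unit ball of $\ell_2$; for a ball of radius $R$, divide all lengths by $R$. We write $B(x,\rho)$ for a closed ball and $c,C$ for positive absolute constants, which may change between occurrences. Throughout, $k\ge2$ and $0<\theta,\eta\le1/2$.

Given at most $k$ prototypes $\mu_j$ with labels $y_j$, we consider two rules.

1. The *$r$-NN rule*, for odd $r$, gives $z$ the majority label of its $r$ nearest prototypes. The case $r=1$ is the Learning Vector Quantization (LVQ) classifier.
2. The *window rule* gives $z$ the sign of $\sum_j y_j\mathbf 1[\|z-\mu_j\|\le\omega]$. The radius $\omega$ is a free parameter of the classifier.

Both are related to a third rule.

3. A *committee* consists of at most $k$ perceptrons and a threshold. It outputs $+1$ if the number of positive votes exceeds the threshold, and $-1$ otherwise.

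We say that $z$ receives the label $y$ only if it does so however ties are resolved. Ties include equidistant prototypes and points on a voter's sphere or hyperplane. A window sum of zero gives no label.

## 3 Margins

A classifier has *sample margin* $\theta$ at $(x,y)$ if every point of $B(x,\theta)$ receives the label $y$. It has *hypothesis margin* $\theta$ if $x$ still receives $y$ after each prototype is moved by at most $\theta$.

For windows and committees we also use a numerical stability condition. A sample margin is *$\eta$-stable* if every $z\in B(x,\theta)$ receives $y$ even when each voter whose boundary passes within $\eta$ of $z$ may cast either of its two votes. This asks for a hypothesis margin $\eta$ throughout the ball, where $\eta$ may be far smaller than $\theta$.

A set is *shattered* if each of its labelings is realized with the required margin at all its points. Let $d_{\rm NN}(k,r,\theta)$ be the largest size of a set shattered by $r$-NN rules with sample margin $\theta$. Define $d_{\rm W}(k,\theta,\eta)$ and $d_{\rm C}(k,\theta,\eta)$ in the same way for windows and committees with $\eta$-stable sample margin $\theta$. These are VC dimensions of partial concept classes, so they govern sample complexity [11].

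Our point of comparison is a direct consequence of [2].

**Lemma 1** *For every $r$, the $r$-NN rules with $k$ prototypes in the unit ball shatter $O(k\log k/\theta^4)$ points with hypothesis margin $\theta$.*

**Proof:** Let $a=(r+1)/2$. The winning class is the one whose $a$-th nearest prototype is closer. Hypothesis margin $\theta$ forces these two distances to differ by at least $2\theta$. Hence the $a$-th largest *scores* $2\mu_j\cdot x-\|\mu_j\|^2$ of the two classes differ by at least $4\theta^2$.

Pad each class to $k$ scores with the constant $-4$. The difference is then a fixed function of $2k$ affine functions with bounded weight norms and offsets, and this function is 2-Lipschitz in the supremum norm. By [2, Theorem 3], such a class has fat-shattering dimension $O(k\log k/\gamma^2)$ at scale $\gamma$. □

## 4 Sample Margin Based Bounds

**Theorem 1** *There are constants $c,C$ for which the following hold.*

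- *Let $r$ be odd, $C\le r\le k/2$ and $\theta^{-2}\ge C\log r$. Then, even with all prototypes in the unit ball,*
$$d_{\rm NN}(k,r,\theta)\ \ge\ c\,\frac{k\sqrt r}{\theta^2}.$$
- *Let $k\ge C$, $\theta^{-2}\ge C\log k$ and $\eta\le c\,\theta k^{-1/4}$. Then*
$$d_{\rm W}(k,\theta,\eta),\ d_{\rm C}(k,\theta,\eta)\ \ge\ c\,\frac{k^{3/2}}{\theta^2}.$$

**Theorem 2** *For all $k,\theta,\eta$,*
$$d_{\rm C}(k,\theta,\eta)\le C\,\frac{k^{3/2}}{\theta^2}\log^C\frac{k}{\theta\eta},\qquad d_{\rm W}(k,\theta,\eta)\le C\,\frac{k^{3/2}}{\theta^4}\log^C\frac{k}{\theta\eta}.$$

**Theorem 3** *For all $k,\theta$ and odd $r\le k$, with no restriction on the prototypes,*
$$d_{\rm NN}(k,r,\theta)\le C\,\frac{k\log k}{\theta^2}\,\log\left(2\binom kr\right).$$

We draw three conclusions. First, the two margins are polynomially separated. Take $r\approx k/2$ and $\theta^{-2}=C\log k$. With prototypes in the unit ball, the capacity is $O(k\log^3k)$ for the hypothesis margin and $\Omega(k^{3/2}\log k)$ for the sample margin. Under the uniform distribution on a shattered set with random labels, any learner that sees at most half the points has expected error at least $1/4$. So no algorithm learns these rules under a sample margin assumption from $k^{\alpha}\,\mathrm{poly}(1/\theta)$ examples, for any $\alpha<3/2$.

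Second, the separation is caused by voting. For $r=1$, Theorem 3 gives $O(k\log^2k/\theta^2)$. For every $r$ it gives $O(k^2\log k/\theta^2)$, the order of the bound in [1].

Third, for windows and committees with $\eta$ inverse polynomial in $k/\theta$, the exponent of $k$ is exactly $3/2$ in the range of Theorem 1. For committees the power of $\theta$ is exact as well.

## 5 Shattering Through Parity Votes

We now prove Theorem 1. Each label is stored as a bias of order $\sqrt r$ among about $r$ votes. We then arrange that no short perturbation can change that many votes.

Let $r$ be a large odd integer and let $\sigma=3\theta$. We may assume $\sigma^{-2}\ge800\ln(2r)$. With $C_1$ from Lemma 2 below, put
$$K=\lfloor r/7\rfloor,\qquad q=\lfloor\sqrt{K/C_1}\rfloor,\qquad \ell=\lfloor q/(128\sigma^2)\rfloor,\qquad n=2q+\ell .$$
Then $n\le q/(64\sigma^2)$. Take orthonormal vectors $e_0$, $e_i$, $f_j$, $g_l$, where $i,j\in[q]$ and $l\in[\ell]$. The sample is
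$$x_{ijl}=e_0+e_i+f_j+g_l .$$
It has $q^2\ell\ge c\,r^{3/2}/\theta^2$ points. We shatter it with margin $\sigma$ and scale by $1/3$ at the end.

### 5.1 Storing the Labels

We use the rounding form of Spencer's theorem [12, 13]: if $A$ is an $M\times K$ matrix with entries in $[-1,1]$ and $\gamma\in[-1,1]^K$, then some $\gamma'\in\{\pm1\}^K$ has $\|A(\gamma-\gamma')\|_\infty\le C_0\sqrt M$, where $C_0$ is an absolute constant.

**Lemma 2** *There is $C_1$ such that, if $K\ge C_1q^2$, there are $\alpha^t,\beta^t\in\{\pm1\}^q$, $t\in[K]$, with the following property. For every $Y\in\{\pm1\}^{q\times q}$ some $\gamma\in\{\pm1\}^K$ satisfies*
$$Y_{ij}\sum_t\alpha^t_i\beta^t_j\gamma_t\ge16q\qquad\text{for all }i,j.$$

**Proof:** The first step is a standard argument for Kashin-type embeddings. Choose $\alpha^t,\beta^t$ independently and uniformly, and let $M_t=\alpha^t(\beta^t)^\top$. For a matrix $\Lambda$ of Frobenius norm 1, put $Z_t=\langle\Lambda,M_t\rangle$. Then $EZ_t^2=1$, and Khintchine's inequality, applied twice, gives $EZ_t^4\le9$. By Hölder's inequality $E|Z_t|\ge1/3$. Symmetrization and contraction [14] give
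$$E\sup_\Lambda\sum_t\big(E|Z_t|-|Z_t|\big)\le2E\Big\|\sum_t\xi_tM_t\Big\|_F\le2q\sqrt K,$$
where the $\xi_t$ are independent random signs. So if $K\ge144q^2$, some choice has $\sum_t|\langle\Lambda,M_t\rangle|\ge K/6$ for all such $\Lambda$.

This sum is the support function of the convex set $\{\sum_t\gamma_tM_t:\gamma\in[-1,1]^K\}$. The set therefore contains the Frobenius ball of radius $K/6$, and in particular the matrix $\frac K{6q}Y$. Rounding $\gamma$ to signs changes each of the $q^2$ entries by at most $C_0q$. Finally, $K/(6q)-C_0q\ge16q$ when $C_1$ is large. □

Fix a labeling $Y_{ijl}$. Apply Lemma 2 for each $l$ to get $\gamma^l$. Define a 0/1 vector $w_t$ whose coordinates at $e_i$, $f_j$ and $g_l$ are $(1-\alpha_i^t)/2$, $(1-\beta_j^t)/2$ and $(1-\gamma^l_t)/2$, and whose other coordinates are zero. Then
$$Y_{ijl}\sum_t(-1)^{w_t\cdot x_{ijl}}\ge16q. \tag{1}$$

### 5.2 Protecting the Votes

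The vectors $w_t$ depend on the labels and may be highly correlated. However, (1) involves only parities, so it remains true if we change the signs of any of their entries. Random signs remove the correlation.

**Lemma 3** *The signs can be chosen so that, for every $\delta$ with $\|\delta\|\le\sigma$, fewer than $q$ indices $t$ have $|w_t\cdot\delta|>1/4$.*

**Proof:** Give all entries independent random signs. If the claim fails, some signed sum $W$ of $q$ distinct $w_t$ has $\|W\|>q/(4\sigma)$. There are at most $(2K)^q$ such sums. For a fixed one, the $n$ coordinates $W_a$ are independent, and each is a sum of at most $q$ independent signs. Hence $E\exp(W_a^2/4q)\le\sqrt2$. By Markov's inequality the failure probability is at most
$$(2K)^q\,2^{n/2}e^{-q/(64\sigma^2)}\le\exp\left(\frac q{\sigma^2}\Big(\frac1{800}+\frac1{128}-\frac1{64}\Big)\right)<1.\qquad\square$$

We compute each parity by the classical device of alternating thresholds. For integers $s$ with $|s|\le3$,
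$$\sum_{a=0}^6(-1)^a\operatorname{sign}\big(s-(a-\tfrac52)\big)=(-1)^s. \tag{2}$$

**Lemma 4** *For every labeling there are $r$ nonzero vectors $u$, of norm at most $\sqrt{n+13}$, with the following property. If $x$ is a sample point with label $y$ and $z\in B(x,\sigma)$, then more than $r/2$ of them satisfy $y\,u\cdot z\ge1/8$.*

**Proof:** Take the $7K$ vectors $(-1)^a\big(w_t-(a-\frac52)e_0\big)$, and $r-7K\le6$ copies of $e_0$. Each has $|u\cdot x|\ge1/2$. By (1) and (2), at least $r/2+8q-3$ of them have $y\,u\cdot x>0$.

Let $\delta=z-x$. Discard the vectors that come from an index $t$ with $|w_t\cdot\delta|>1/4$. There are at most $7(q-1)$ of these, so more than $r/2$ correct vectors remain. Each of them has $|u\cdot\delta|\le\frac14+\frac72\sigma\le\frac38$. □

### 5.3 Committees and Windows

Let $r$ be the largest odd integer not exceeding $k/2$, and put $\kappa=1/(8\sqrt{n+13})\ge c\,\theta k^{-1/4}$. By Lemma 4, at each $z\in B(x,\sigma)$ a majority of the perceptrons $\operatorname{sign}(u\cdot z)$ are correct and have their hyperplanes at distance at least $\kappa$. This proves the bound for committees.

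For windows, replace each $u$ by the two prototypes $\pm\omega\hat u$ with labels $\pm1$, where $\hat u=u/\|u\|$. As $\omega\to\infty$,
$$\|z\mp\omega\hat u\|-\omega\to\mp\,\hat u\cdot z$$
uniformly over bounded $z$. For large $\omega$, more than half of the pairs therefore contribute $y$, and both their spheres are farther than $\kappa/2$ from $z$. Every other pair contributes a number in $\{-1,0,1\}$. This proves the bound for windows.

### 5.4 The $r$-NN Rule

Take $\lfloor k/2r\rfloor$ further orthonormal vectors $o_b$, orthogonal to all the previous ones. Use the sample of all points $o_b+x_{ijl}$, which has at least $c\,k\sqrt r/\theta^2$ elements.

Apply Lemma 4 to the labels of each block $b$. For a small $\lambda>0$, place $r$ positive prototypes at the points $o_b+\lambda u$ and $(r+1)/2$ negative prototypes at $o_b$. This uses at most $k$ prototypes in all.

Let $z=o_b+x+\delta$ with $\|\delta\|\le\sigma$. Its distance from $o_b$ is at most $2+\sigma$, and its distance from any other $o_{b'}$ is at least $\sqrt6-\sigma$. So its $r$ nearest prototypes belong to block $b$. Within the block,
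$$\|z-o_b\|^2-\|z-o_b-\lambda u\|^2=2\lambda\,u\cdot(x+\delta)-\lambda^2\|u\|^2 .$$
If $y=1$, at least $(r+1)/2$ positive prototypes are strictly nearer than every negative one. If $y=-1$, at least $(r+1)/2$ are strictly farther than $o_b$, so the $r$ nearest include all the negative prototypes of the block. In both cases the vote is $y$.

These inequalities hold with a uniform gap, so the negative prototypes can also be made distinct. Scaling by $1/3$ completes the proof of Theorem 1. □

## 6 Conclusions and Further Research

For the nearest prototype rule, both margins give a capacity that is nearly linear in $k$. Under voting, the sample margin allows a capacity of order $k^{3/2}$, because a vote can be robust although no individual voter is.

Several questions remain open. For the $r$-NN rule our bounds are $k\sqrt r$ and $kr$, up to logarithms and the factor $\theta^{-2}$; Theorem 2 does not cover this rule. We do not know whether Theorem 2 holds without stability, or whether its $\theta^{-4}$ for windows can be replaced by $\theta^{-2}$. Finally, our construction needs $\theta\le c/\sqrt{\log r}$, and it would be interesting to know the capacity when $\theta$ is fixed and $r$ grows.

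## A Lemmas on Arrangements

Let $h$ be a system of $k$ affine functions $h_t(v)=w_t\cdot v+b_t$ on $\mathbb R^n$, and fix a center $x$ with $\|x\|\le2$. The possible vote counts at $v$ are the integers in
$$I_h(v)=\big[\,\#\{t:h_t(v)>0\},\ \#\{t:h_t(v)\ge0\}\,\big].$$
The *order* of a set $A\subseteq[k]$ is
$$\operatorname{ord}_A(\rho)=\max_{v\in B(x,\rho)}\#\{t\in A:h_t(v)=0\}.$$
A large order gives a long interval $I_h(v)$, which is easy to hit by sampling voters. We show here that a small order permits dimension reduction.

**Lemma 5** *Consider $M$ affine functions on a convex set $\Omega$. Suppose that at most $d$ of them vanish at any point of $\Omega$, or that $\Omega=\mathbb R^d$. Then they take at most $\sum_{i\le d}2^i\binom Mi$ sign vectors in $\{-,0,+\}^M$. This is at most $(2M+1)^d$, and at most $(2eM/d)^d$ if $M\ge d\ge1$.*

**Proof:** The first $M-1$ functions divide $\Omega$ into convex pieces. The last function splits a piece into at most three parts, and it splits only pieces that meet its zero set. If it splits any piece, then on that zero set the hypothesis holds with $d-1$. So the largest count satisfies $F(M,d)\le F(M-1,d)+2F(M-1,d-1)$, with $F(0,d)=F(M,0)=1$. □

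In particular, the signs of an unknown affine function at $m$ known points of $\mathbb R^d$ can be described in $O(d\log(2m))$ bits.

**Lemma 6** *Let each of $F_1,\dots,F_s$ have the form $\{h_i\ge0\}$, $\{h_i\le0\}$ or $\{h_i=0\}$. Suppose that any $s-1$ of them have a common point in a nonempty convex set $\Omega$, but all $s$ do not. Then $s-1$ of the functions vanish at a common point of $\Omega$.*

**Proof:** The case $s=1$ is trivial. For $s\ge2$, let $p_i\in\Omega$ lie in all the sets except $F_i$. For $i<s$, the segment from $p_i$ to $p_s$ leaves $F_s$, so it contains a zero of $h_s$. That zero lies in every $F_j$ with $j\ne i,s$. Since $\{h_s=0\}\subseteq F_s$, the hypothesis holds for $F_1,\dots,F_{s-1}$ on $\Omega\cap\{h_s=0\}$. The claim follows by induction. □

A *random projection* is a $D\times n$ matrix $G$ with independent uniform entries $\pm D^{-1/2}$. We use the standard subspace embedding bound [14, Theorem 4.6.1]. If $V$ is a fixed subspace, $\epsilon\le1/2$ and $D\ge C(\dim V+\log(1/\zeta))/\epsilon^2$, then with probability at least $1-\zeta$,
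$$|Ga\cdot Ga'-a\cdot a'|\le\epsilon\|a\|\|a'\|\qquad\text{for all }a,a'\in V. \tag{3}$$

Call $G$ *$\Delta$-faithful* if (3) holds on the span of $x$ and any at most $\Delta$ of the $w_t$. Put $L=\lfloor\log_2k\rfloor+1$. By a union bound, $O(\Delta L/\epsilon^2)$ rows suffice for this with probability $1-k^{-2}$.

The projected system is $h^G_t(z)=Gw_t\cdot z+b_t$, with center $Gx$. Say that $v$ *conforms* to $z$ at $t$ if $\operatorname{sign}h_t(v)\in\{0,\operatorname{sign}h^G_t(z)\}$. If this holds for all $t$, then $I_{h^G}(z)\subseteq I_h(v)$.

**Lemma 7** *Let $G$ be $\Delta$-faithful and $\rho\le1$.*

*(a) If $|S|\le\Delta$, every value of $(h_s)_{s\in S}$ on $B(x,\rho)$ is a value of $(h^G_s)_{s\in S}$ on $B(Gx,\rho+4\epsilon)$. The same holds with the two systems exchanged.*

*(b) If $\operatorname{ord}_A(\rho+4\epsilon)<\Delta$, then for every $z\in B(Gx,\rho)$ some $v\in B(x,\rho+4\epsilon)$ conforms to $z$ on all of $A$.*

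**Proof:** (a) Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{w_s:s\in S\}$. By (3), $\|P(G^\top Gx-x)\|\le2\epsilon$, and the operator $PG^\top G$ on $V$ has eigenvalues in $[1-\epsilon,1+\epsilon]$.

Given $v\in B(x,\rho)$, solve $PG^\top Ga=P(v-G^\top Gx)$ for $a\in V$. Then $z=Gx+Ga$ gives the same values, and $\|Ga\|\le(\rho+2\epsilon)/\sqrt{1-\epsilon}\le\rho+4\epsilon$.

Given $z\in B(Gx,\rho)$, take $v=x+P(G^\top z-x)$. It gives the same values, and $\|v-x\|\le2\epsilon+(1+\epsilon)\rho\le\rho+4\epsilon$.

(b) Conforming at $t$ is a constraint of the type in Lemma 6. If these constraints have no common solution in $B(x,\rho+4\epsilon)$, take a minimal infeasible subfamily. By Lemma 6 it has at most $\Delta$ members. By (a) it is then feasible, a contradiction. □

## B Analysis of the Voting Rules

We bound the size of a shattered set $x_1,\dots,x_m$ by one-way communication, as in [15]. The use of random projections for margins follows [16].

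Alice and Bob know the points and share a random seed. Alice also knows a labeling $Y$ and a classifier realizing it. She sends a message whose length depends only on the seed and has expectation $M$. Suppose that, for every $Y$ and $l$, Bob recovers $Y_l$ with probability at least $2/3$. For uniform $Y$, Fano's inequality gives $M\ge m(1-H(1/3))$, where $H$ is the binary entropy. Hence $m=O(M)$.

By applying an isometry that fixes the sample, Alice may assume that her prototypes or normal vectors lie in a fixed copy of $\mathbb R^{m+k}$ containing the sample.

### B.1 Proof of Theorem 3

Fix a sample point $x$. For a set $S$ of $r$ prototypes, the points for which $S$ is a set of $r$ nearest prototypes form a closed convex set $\Omega_S$. If $S$ has the wrong majority, $\Omega_S$ misses $B(x,\theta)$. So there is a unit vector $a_S$ with $a_S\cdot(z-x)>\theta$ for all $z\in\Omega_S$.

Take a random projection with $D=O(\theta^{-2}\log(2\binom kr))$ rows. With probability at least $2/3$, (3) holds with $\epsilon=\theta$ on every $\operatorname{span}(a_S,x)$. Then $G^\top Gx$ lies in no wrong $\Omega_S$, so it receives the correct label.

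The scores at this point are $2G\mu_j\cdot Gx-\|\mu_j\|^2$. Over the whole sample, their differences are at most $mk^2$ linear functions of the $d=k(D+1)$ numbers $(G\mu_j,\|\mu_j\|^2)_j$. Alice sends the number of prototypes, their labels, and the signs of these differences. If $m\ge d$, Lemma 5 gives $m\le Cd\log(2emk^2/d)$. Hence $m=O(d\log k)$. □

### B.2 One Round of Decoding

From now on $k$ exceeds an absolute constant, and $\tilde O$ hides powers of $\log(mk/\theta\eta)$. Put $\epsilon=\theta/(40L^2)$.

**Lemma 8** *Suppose that Alice holds a system $h$ on $\mathbb R^n$ whose offsets are integers and whose normals are a known multiple of integer vectors, all integers having $\tilde O(1)$ bits. Suppose $\log n=\tilde O(1)$. Let $\Delta\ge\sqrt k$, and let $\rho_j=\rho_0+12j\epsilon$, where $\epsilon\le\rho_0$ and $\rho_L\le1$.*

*For any $m$ known centers there is a message of expected length $\tilde O\big(k^{3/2}(\epsilon^{-2}+n/\Delta)\big)$ with the following property. For each of these centers $x$ with $\|x\|\le2$, outside an event of probability $O(1/k)$, one of two things happens:*

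1. *Bob abstains, and $\operatorname{ord}_{[k]}(\rho_0-\epsilon)<\Delta$.*
2. *Bob answers, and with conditional probability at least $9/10$ his answer is an integer in $I_h(v)$ for some $v\in B(x,\rho_L)$.*

**Proof:** *Step 1: a subcommittee.* Let $T$ contain each index independently with probability $p=k^{-1/4}$. Let $V=\operatorname{span}\{w_s:s\in T\}$. Let $P$ be the orthogonal projection onto $V$, and let the columns of $Q$ be the Gram–Schmidt basis of $V$ obtained from these $w_s$.

Take a random projection $G_0$ with $O((|T|+L)/\epsilon^2)$ rows. For each power of two $J\le k$, take an independent random projection $G_J$ with $O(JL/\epsilon^2)$ rows, and write $h^J=h^{G_J}$. Except with probability $O(1/k)$, each $G_J$ is $4J$-faithful, and by (3) the point
$$x'=x+P(G_0^\top G_0x-x)$$
is within $\epsilon$ of $x$.

Alice sends the Gram matrix of $(w_s)_{s\in T}$. For $s\in T$ she also sends $b_s$, $G_0w_s$, and $G_Jw_s$ for all $J\le|T|$. These are sent exactly, in $\tilde O(|T|^2/\epsilon^2)$ bits, and $E|T|^2=O(k^{3/2})$.

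The Gram matrix determines $Q^\top w_s$. So for $s\in T$, Bob knows the function
$$a\mapsto h_s(x'+Qa)=G_0w_s\cdot G_0x+b_s+Q^\top w_s\cdot a .$$
He can therefore compute $o(\rho)$, the order of $T$ in $B(x',\rho)$. It satisfies
$$\operatorname{ord}_T(\rho-\epsilon)\le o(\rho)\le\operatorname{ord}_T(\rho+\epsilon).$$

Bob abstains if $o(\rho_0)<p\Delta/2$. If $\operatorname{ord}_{[k]}(\rho_0-\epsilon)\ge\Delta$, then Chernoff's bound gives $\operatorname{ord}_T(\rho_0-\epsilon)\ge p\Delta/2$ except with probability $e^{-p\Delta/8}=O(1/k)$. So an abstention is justified as claimed.

*Step 2: a point with many ties.* Suppose Bob does not abstain. Since $1\le o(\rho_0)\le o(\rho_L)<2^L$, he can choose $j<L$ with $o(\rho_{j+1})\le2o(\rho_j)$. Let $J$ be the power of two with $J\le o(\rho_j)<2J$. Then
$$J\ge p\Delta/4,\qquad \operatorname{ord}_T(\rho_j+\epsilon)\ge J,\qquad\operatorname{ord}_T(\rho_j+11\epsilon)<4J. \tag{4}$$

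For $S\subseteq[k]$, let $z_S$ be the common zero of $(h^J_s)_{s\in S}$ nearest to $G_Jx$, if there is one. By Lemma 7(a), some $S\subseteq T$ of size $J$ has $z_S\in B(G_Jx,\rho_j+5\epsilon)$. By Lemma 7(b), some point of $B(x,\rho_j+9\epsilon)$ conforms to $z_S$ on $T$. Projecting it onto $x'+V$ gives a conforming point $v=x'+Qa$ with $\|a\|\le\rho_j+10\epsilon$.

Bob chooses such $S$ and $a$ by a fixed rule, and sets $z=z_S$. Note that $v\in B(x,\rho_j+11\epsilon)$.

*Step 3: few disagreements.* Let $X(z,v)\subseteq[k]$ be the set of indices at which $v$ does not conform to $z$. We claim that, except with probability $O(1/k)$,
$$|X(z,v)|\le80JL/p. \tag{5}$$

We use the double sampling proof of the ε-net theorem [17]. Fix $j$, $J\ge p\Delta/4$ and $G_J$. All orders in this step refer to the ball $\Omega=B(x,\rho_j+11\epsilon)$. Call $T$ *bad* if its order is less than $4J$ and it misses some set $X(z_S,v)$ of size more than $80JL/p$, where $S\subseteq[k]$, $|S|=J$ and $v\in\Omega$.

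Generate $T$ by first sampling $T'$ at rate $2p$ and then keeping each element with probability $1/2$. Given a bad $T$, fix a set $X$ that witnesses this. Its elements lie in $T'$ independently, each with probability at least $p$. So $|X\cap T'|\ge40JL$ with probability at least $1/2$.

Now condition on $T'$ instead. There are two cases.

- The order of $T'$ is at least $16J$. By Hoeffding's inequality, $T$ has order less than $4J$ with probability at most $e^{-2J}$.
- The order of $T'$ is less than $16J$. By Lemma 5 there are at most $k^J(2k+1)^{16J}\le2^{34JL}$ different sets $X(z_S,v)\cap T'$. The probability that $T$ misses one of size at least $40JL$ is at most $2^{-6JL}\le e^{-2J}$.

Hence $T$ is bad with probability at most $2e^{-2J}$. Since $J\ge k^{1/4}/4$, a union bound over $j$ and $J$, together with (4), proves (5).

*Step 4: estimating the vote.* Write $X=X(z,v)$. Put $u_t=\mathbf 1[h_t(v)>0]$ for $t\in X$ and $u_t=\mathbf 1[h^J_t(z)>0]$ otherwise, and let $U=\sum_tu_t$. Whenever $h_t(v)\ne0$, the bit $u_t$ is the vote of $t$ at $v$. The $J$ indices $s\in S$ have $h_s(v)=0$ and $u_s=0$. Therefore
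$$[U,U+J]\subseteq I_h(v),$$
and it suffices to estimate $U$ within $J/2$. We split it as
$$U=\sum_t\mathbf 1[h^J_t(z)>0]+\sum_t\big(u_t-\mathbf 1[h^J_t(z)>0]\big).$$
The terms of the first sum live in a low dimension, and the second sum has at most $|X|$ nonzero terms.

Bob estimates the two sums without bias from fresh, independent samples of indices, with respective rates
$$p_J=\min\Big(1,\frac{Ck}{J^2}\Big),\qquad p_*=\min\Big(1,\frac{CL}{p^2\Delta}\Big).$$
A sum sampled at rate 1 is exact. Otherwise the variances are at most $k/p_J$ and $|X|/p_*$. By (4) and (5), each is at most $J^2/100$ when $C$ is large. By Chebyshev's inequality, the estimate $\hat U$ is within $J/2$ of $U$ with probability at least $9/10$. Bob answers with an integer nearest to $\hat U+J/2$.

It remains to send the sampled terms. After Step 1, both parties can compute Bob's choices $(J,z,a)$ for all $m$ centers, so we may apply Lemma 5.

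For the first sum, Alice treats each $J$ separately. For each sampled $t$ she sends the signs of $h_t^J$ at the points $z$ of all centers that use $J$. This takes $\tilde O(J/\epsilon^2)$ bits per index. The expected cost is $\tilde O(k^{3/2}/\epsilon^2)$, because
$$kp_JJ=\min(kJ,\,Ck^2/J)=O(k^{3/2}).$$

For the second sum, $h_t(v)$ is an affine function of the known pair $(x,a)$, which has dimension at most $2n$. Also $h^J_t(z)$ is an affine function of the known vector $G_J^\top z\in\mathbb R^n$. Neither function depends on the center. So each sampled index costs $\tilde O(n)$ bits, and the expected cost is $\tilde O(kp_*n)=\tilde O(k^{3/2}n/\Delta)$. □

### B.3 Proof of Theorem 2

**Committees.** Pad the committee with members that always vote $-1$ on $B(0,3/2)$, so that it has exactly $k$ members and $k$ exceeds the required constant. Normalize the normals to length 1. Clip the offsets to $[-3,3]$, which changes neither the votes nor the stability on $B(0,3/2)$.

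Round the coefficients so that values on this ball change by at most $\eta$, and rescale them to integers of size $O((m+k)/\eta)$. Call the result $h$. By stability, for a sample point $x$ and any $v\in B(x,\theta)$, every integer in $I_h(v)$ is on the correct side of the threshold. Alice sends the threshold, so Bob only needs one such integer.

Let $\Delta_i=2^{L-i}$ for $0\le i\le i_*$, where $i_*$ is the last index with $\Delta_i\ge\sqrt k$. Let $\theta_i=\theta-20(i+1)L\epsilon$, which is at least $\theta/2$. Starting from $(h,x)$, apply independent random projections in succession to obtain systems $(h^{(i)},x^{(i)})$ of dimension $n_i=O(\Delta_iL/\epsilon^2)$.

Except with probability $O(L/k^2)$, the $i$-th projection is $\Delta_i$-faithful for every $i$, and then $\|x^{(i)}\|\le2$. Each projection adds $O(\log(mk/\theta))$ bits to the integers involved, so Lemma 8 applies to all these systems.

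Call level $i$ *sound* if, for every $z\in B(x^{(i)},\theta_i)$, there is $v\in B(x,\theta)$ with $I_{h^{(i)}}(z)\subseteq I_h(v)$. Level 0 is sound by Lemma 7(b), since $\Delta_0>k$.

For each $i<i_*$, Alice sends the message of Lemma 8 for level $i$, with $\Delta=\Delta_{i+1}$ and $\rho_0=\theta_{i+1}+5\epsilon$. Then $\rho_L\le\theta_i$. She also sends the whole system of level $i_*$, which has $O(k^{3/2}L/\epsilon^2)$ coefficients.

Bob goes through the levels in order and stops at his first answer. If he abstains at a sound level $i$, its order at radius $\theta_{i+1}+4\epsilon$ is less than $\Delta_{i+1}$. Level $i+1$ is then sound by Lemma 7(b). If he reaches level $i_*$, he counts the positive votes at $x^{(i_*)}$. In either case he answers at a sound level.

His probability of error is at most $1/10+O(L/k)<1/3$, and the total expected length is $\tilde O(k^{3/2}/\theta^2)$. Thus
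$$m\le Ck^{3/2}\theta^{-2}\log^C(mk/\theta\eta).$$
Solving for $m$ gives the bound on $d_{\rm C}$.

**Windows.** Let $V$ be the span of the sample and the prototypes, and let $e$ be a unit vector of $\ell_2$ orthogonal to $V$. For $z\in V$, the point $z+se$ lies in the window of $\mu_j$ exactly when the affine function
$$g_j(z,\tau)=\omega^2-\tau+2\mu_j\cdot z-\|\mu_j\|^2$$
is nonnegative at $\tau=\|z\|^2+s^2$. The window sum is the number of positive votes of the perceptrons $y_jg_j$, minus the number of negative prototypes. So these perceptrons form a committee.

Lift each sample point to $\hat x=(x,\|x\|^2+\theta^2/4)$, which has norm at most 2. Consider a point $\hat x+(\delta,t)\in V\times\mathbb R$ with $\|(\delta,t)\|\le\theta^2/20$. It corresponds to $z'=x+\delta+se$, where
$$s^2=\theta^2/4+t-2x\cdot\delta-\|\delta\|^2\in[0,\theta^2/2].$$
Thus $z'\in B(x,\theta)$.

Let $d=\|z'-\mu_j\|$ and suppose $|d-\omega|>\eta$. Then $|g_j|=|d-\omega|(d+\omega)>\eta\max(d,\eta)$, while $\|\nabla g_j\|\le1+2\|\mu_j\|\le4+2d$. So the hyperplane of $g_j$ is farther than $\eta^2/5$ from the lifted point. After scaling by $1/2$ we obtain
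$$d_{\rm W}(k,\theta,\eta)\le d_{\rm C}(k,\theta^2/40,\eta^2/10),$$
and the bound for windows follows from the bound for committees. □
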